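# Global Optimization with Lipschitzian First Derivatives: Convergence and the Dimension Factor in the Number of Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize over a box a function of $N$ variables whose gradient has an unknown Lipschitz constant $L$, using values and gradients. Gergel's convergence theorem requires the running estimate of $L$ to exceed $L$ by a factor that grows without bound as the tolerance decreases. We construct a different deterministic method that converges to the set of global minimizers as soon as the estimate exceeds $L$. Once the estimate reaches $\gamma L$, with $\gamma\ge2$, the remaining number of trials is at most $CN^{10}e^{CN/\gamma}$ times the least number that can prove $\varepsilon$-optimality for the given function under the final estimate. Here $C$ is absolute. If the function is also twice continuously differentiable, the factor is $CN^{10}$, up to an additive term independent of $\varepsilon$. A bound uniform over the class must contain a factor $e^{cN/\gamma}$, up to a polynomial in $N$, for every deterministic method. Only trials are counted, not the computations between them.

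**Key words:** Global optimization, Lipschitzian first derivatives, convergence, optimality certificates, instance optimality, online covering.

## 1. Introduction

We study the problem

$$f^*=\min_{y\in D}f(y),\qquad D=\prod_{i=1}^N[a_i,b_i],\quad a_i<b_i. \tag{1.1}$$

The function $f$ may be multiextremal. It belongs to the class $\mathcal F_L$ of functions whose gradient $g=\nabla f$ satisfies

$$|g(y_1)-g(y_2)|\le L|y_1-y_2|,\qquad y_1,y_2\in\mathbb R^N, \tag{1.2}$$

where $|\cdot|$ is the Euclidean norm and $L>0$ is unknown. A *trial* is an evaluation of $f$ and $g$ at a point of $D$.

Gergel (1997) solves this problem by a diagonal method, which partitions $D$ into boxes and makes trials at two opposite vertices of each. His Theorem 2 states that the limit points of the trials are the global minimizers if, at some iteration, the adaptive estimate of $L$ exceeds $\gamma L$, where

$$\gamma=\Big[\frac{2(r+1)}{r-1}\Big]^2\Big[\frac{K}{L\varepsilon_0}\,\frac{3r+5}{r+1}+1\Big]. \tag{1.3}$$

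Here $K$ is the Lipschitz constant of $f$, $r>1$ is a reliability parameter, and $\varepsilon_0$ is the tolerance on the length of the diagonal. The factor (1.3) is unbounded as $\varepsilon_0\to0$, and the theorem gives no bound on the number of trials.

Sergeyev and Kvasov (2015) proposed a diagonal method with smooth auxiliary functions. Their convergence theorem holds for $r$ above an unspecified value depending on $f$. Kvasov and Sergeyev (2012) use many estimates of $L$ at once and obtain everywhere dense trials. When $L$ is known, quadratic minorants give convergence (Breiman and Cutler (1993)). Vinod *et al.* (2020) give worst-case bounds of order $\varepsilon^{-N/2}$, with upper and lower constants differing at least exponentially in $N$.

A finer question is how a method compares with the best possible one on each individual function. For univariate Lipschitz functions, Hansen *et al.* (1991) showed that the method of Piyavskii (1972) is optimal within a factor of about four. Bachoc *et al.* (2021) treated multivariate Lipschitz functions whose constant is strictly below the known bound, and Zhao (2026) removed a logarithm from their lower bound. In these multivariate results the two bounds differ by a factor exponential in $N$, however much the constant is overestimated.

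We use the corresponding benchmark for (1.2). Two functions *agree on* $X$ if their values and gradients coincide there. A nonempty finite set $X\subset D$ is an *$(m,\varepsilon)$-certificate* for $f\in\mathcal F_m$ if

$$\min_D\phi\ge\min_Xf-\varepsilon\quad\text{for every }\phi\in\mathcal F_m\text{ that agrees with }f\text{ on }X. \tag{1.4}$$

Let $n(f,m,\varepsilon)$ be the least size of such a set. A deterministic method is *valid on* $\mathcal F_m$ if, on every function of this class, it stops with a trial value within $\varepsilon$ of the minimum. Its trials then form a certificate. Thus it needs at least $n(f,m,\varepsilon)$ trials, even if it was designed for the particular $f$.

We keep Gergel's problem and the form of his hypothesis, but change the method. The letter $C$ denotes absolute constants, not always the same.

- If the estimate exceeds $L$ at some iteration, all limit points are global minimizers. Every global minimizer is a limit point, except possibly vertices of $D$ at which a trial has been made (Theorem 1).
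- If the estimate reaches $\gamma L$, with $\gamma\ge2$, at most $CN^{10}e^{CN/\gamma}n(f,m,\varepsilon)$ further trials are made, where $m$ is the final estimate. If moreover $f\in C^2$, the total is at most $CN^{10}n(f,m,\varepsilon)$ plus a term independent of $\varepsilon$ (Theorem 2).
- The order $N/\gamma$ of the exponent is optimal for valid deterministic methods (Theorem 3). Diagonal methods that certify each box from its own two trials lose an exponential factor even on a constant function (Theorem 4).

The threshold in Theorem 1 is the natural one for a minorant method. The main contribution is Theorem 2, together with the matching Theorem 3. Both parts of Theorem 2 allow degenerate minimizers and minimizers on the boundary.

Section 2 collects the estimates that follow from (1.2), and Section 3 describes the method. Section 4 proves convergence and bounds the number of trials. Section 5 contains the lower bounds.

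## 2. Estimates from Values and Gradients

For $m>0$ and $x,z,p\in\mathbb R^N$ put

$$\Phi_m(x;z,p)=\max_y\Big[f(x)+\langle g(x),y-x\rangle-\tfrac m2|y-x|^2-\langle p,y-z\rangle-\tfrac m2|y-z|^2\Big]. \tag{2.1}$$

This quantity is nonincreasing in $m$. Carrying out the maximization gives

$$\Phi_m(x;z,p)=f(x)+\tfrac12\langle g(x)+p,z-x\rangle-\tfrac m4|z-x|^2+\tfrac1{4m}|g(x)-p|^2. \tag{2.2}$$

If $\phi\in\mathcal F_m$ agrees with $f$ at $x$, its lower Taylor paraboloid at $x$ lies below its upper one at $z$. Hence

$$\phi(z)\ge\Phi_m(x;z,\nabla\phi(z)). \tag{2.3}$$

For a pair $x,z$ write

$$d=x-z,\qquad \eta=g(x)-g(z),\qquad E=f(x)-f(z)-\tfrac12\langle g(x)+g(z),d\rangle.$$

Applying (2.3) to $f$ and $-f$ yields

$$|E|\le\tfrac L4|d|^2-\tfrac1{4L}|\eta|^2. \tag{2.4}$$

Conversely, any finite collection of values and gradients that satisfies (2.4) pairwise is realized by a function of $\mathcal F_L$ (Wells (1973), Le Gruyer (2009); see also Taylor *et al.* (2017)).

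LEMMA 1. *Let $f\in\mathcal F_L$ and $q=g(z)-p$. Then*

$$\Phi_m(x;z,p)=f(z)+\tfrac12\langle q,d\rangle-\tfrac m4|d|^2+\tfrac1{4m}|q+\eta|^2+E, \tag{2.5}$$

$$\Phi_m(x;z,p)\ge f(z)+\tfrac12\langle q,d\rangle-\tfrac{m+L}4|d|^2+\tfrac{|q|^2}{4(m+L)}, \tag{2.6}$$

*and, if $m>L$,*

$$\Phi_m(x;z,p)\le f(z)+\tfrac12\langle q,d\rangle-\tfrac{m-L}4|d|^2+\tfrac{|q|^2}{4(m-L)}. \tag{2.7}$$

*Proof.* Identity (2.5) is a rearrangement of (2.2). For the inequalities, combine it with (2.4) and the Cauchy–Schwarz bounds

$$\frac{|q|^2}{m+L}\le\frac{|q+\eta|^2}m+\frac{|\eta|^2}L,\qquad \frac{|q+\eta|^2}m\le\frac{|q|^2}{m-L}+\frac{|\eta|^2}L.\qquad\square$$

The next proof uses the convex envelope construction of Azagra *et al.* (2018).

LEMMA 2. *Let $f\in\mathcal F_m$, let $X$ be finite and nonempty, and let $z,p\in\mathbb R^N$. Some $\phi\in\mathcal F_m$ agrees with $f$ on $X$ and satisfies $\phi(z)\le\max_{x\in X}\Phi_m(x;z,p)$. In particular, if $X$ is an $(m,\varepsilon)$-certificate and $z\in D$, then*

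$$\Phi_m(x;z,p)\ge f^*-\varepsilon\quad\text{for some }x\in X. \tag{2.8}$$

*Proof.* Denote the maximum by $v$, and put

$$F_1(y)=f(y)+\tfrac m2|y|^2,\qquad F_2(y)=v+\langle p,y-z\rangle+\tfrac m2|y-z|^2+\tfrac m2|y|^2.$$

Let $G$ be the convex envelope of $\min(F_1,F_2)$. The tangent plane of $F_1$ at $x\in X$ lies below $F_1$ by convexity, and below $F_2$ by (2.1). So $G$ is finite and lies between this plane and $F_1$. It therefore agrees with $F_1$ at $x$.

Both $F_1$ and $F_2$ satisfy

$$F(y+w)+F(y-w)-2F(y)\le2m|w|^2,$$

and so does their minimum. The inequality passes to $G$ by shifting all points of a convex combination by $\pm w$. Thus $G$ is convex and $G-m|y|^2$ is concave, which means that $\phi=G-\frac m2|y|^2\in\mathcal F_m$. Finally, $G(z)\le F_2(z)$ gives $\phi(z)\le v$. $\square$

## 3. The Algorithm

APPROACH. At a minimizer over $D$, the point and its gradient form a pair in

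$$\Gamma=\{(z,p):\ z\in D,\ \langle p,y-z\rangle\ge0\text{ for all }y\in D\}.$$

For such a pair, $p_i=0$ whenever $a_i<z_i<b_i$.

As in Piyavskii's method, we select the candidate with the smallest lower estimate. We then predict the set of points where a trial would exclude this candidate. By (2.8), every certificate meets approximately the same set. An online covering procedure chooses further trials in the predicted sets, and this makes the method competitive with an unknown certificate.

There are three kinds of trials. *Basic* trials define the lower estimate, *auxiliary* trials measure curvature, and *local* trials improve the best value found. We write $B(z,\varrho)$ for an open ball and $\bar B(z,\varrho)$ for a closed one.

CURVATURE. Each basic trial is followed by $N+2$ auxiliary trials. For the $k$-th basic point $x$, put $\tau=\min_i(b_i-a_i)/(2k)$. Let $x'$ be the point of $\prod_i[a_i+\tau,b_i-\tau]$ nearest to $x$.

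Make trials at $x'$ and at $x'+\tau e_i$, $1\le i\le N$. Let $\tilde H$ be the symmetric part of the matrix with columns $(g(x'+\tau e_i)-g(x'))/\tau$. Choose a unit vector $w$ with $|\tilde Hw|=\|\tilde H\|$ and make a trial at $x'+\tau w$. Define

$$H(x)=\tilde H\min\Big\{1,\frac{|g(x'+\tau w)-g(x')|}{\tau\|\tilde H\|}\Big\},$$

with $H(x)=0$ if $\tilde H=0$. Then $\|H(x)\|\le L$.

Introduce the model

$$f_x(y)=f(x)+\langle g(x),y-x\rangle+\tfrac12\langle H(x)(y-x),y-x\rangle.$$

Let $\omega(x,\varrho)$ be the Lipschitz constant of $g-\nabla f_x$ on $D\cap\bar B(x,\varrho)$. On this set,

$$|f-f_x|\le\tfrac12\omega(x,\varrho)\varrho^2,\qquad \omega(x,\varrho)\le2L. \tag{3.1}$$

Suppose that $f$ is of class $C^2$ near $D$. By uniform continuity of the Hessian, $\tilde H-\nabla^2f(x)\to0$ as $k\to\infty$, and the last difference quotient differs from $\|\tilde H\|$ by $o(1)$. Hence

$$\omega(x,\varrho)\to0\quad\text{as }k\to\infty,\ \varrho\to0. \tag{3.2}$$

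COVERING. A *scale* is a number $\rho=2^j$, $j\in\mathbb Z$. Let $G_\rho$ be the projection onto $D$ of the lattice $\frac{\rho}{20N^2}\mathbb Z^N$. Every point of $D$ is within $\rho/(40N)$ of $G_\rho$.

We use shifted grids, as in Chan (1998). For each $l=0,\dots,N$, the hyperplanes

$$y_i\in12\rho\,(l+(N+1)\mathbb Z),\qquad 1\le i\le N,$$

cut the space into open cubes. These are the *cubes of scale* $\rho$. A point lies in at most $N+1$ of them. Every ball $B(z,6\rho)$ lies in one of them, because each coordinate rules out at most one value of $l$.

For such a cube $\Pi$ put $U=\Pi\cap G_\rho$, so that $|U|\le(483N^3)^N$. Let $\mathcal T$ be the family of sets $\{u\in U:\psi(u)>0\}$, where $\psi$ is a polynomial of degree at most two. Its Vapnik–Chervonenkis dimension is at most the dimension of this space of polynomials (Dudley (1978)). By the lemma of Sauer (1972),

$$|\mathcal T|\le J:=(|U|+1)^{(N+1)(N+2)/2},\qquad \ln J\le CN^3\ln 2N. \tag{3.3}$$

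Each cube runs its own copy of the following version of the online set cover algorithm of Alon *et al.* (2009). It stores a set $S\subset U$, initially empty, and weights $w(u)$, initially $1/|U|$. Its potential is

$$\Psi=\sum_{T\in\mathcal T,\ T\cap S=\emptyset}J^{w(T)},\qquad w(T)=\sum_{u\in T}w(u).$$

A *call* presents a nonempty $T_0\in\mathcal T$ disjoint from $S$. The procedure doubles the weights in $T_0$. It then adds to $S$ a nonempty set of at most $\lceil2\ln J\rceil$ points of $T_0$, chosen to minimize the new potential.

LEMMA 3. *For every measure $\nu$ on $U$, the number of calls with $\nu(T_0)\ge1$ is at most $\nu(U)\log_2(4|U|)$.*

*Proof.* We show by induction that $\Psi\le J^2$, which holds initially. The induction hypothesis gives $w(T_0)\le2$ before a call.

Draw $\lceil2\ln J\rceil$ independent points of $T_0$ with probabilities proportional to the old weights. A set $T$ contains none of them with probability at most $J^{-w(T\cap T_0)}$. Doubling multiplies its term in $\Psi$ by $J^{w(T\cap T_0)}$. So the expected potential does not increase, and neither does the minimal one.

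A weight is therefore doubled only when it is at most $2$. Each point is doubled at most $\log_2(4|U|)$ times. Summing over points with respect to $\nu$ proves the claim. $\square$

SCHEME. The parameters are $m_0>0$, $r\ge1$ and the accuracy $\varepsilon\ge0$ in the function value. The first basic trial is made at any point of $D$. Let $X_s$ be the set of basic points at the start of iteration $s$. Basic trials are never repeated, and ties are resolved by a fixed rule independent of $\varepsilon$.

1. Let $M_s$ be the maximum of $\big(2|E|+\sqrt{4E^2+|\eta|^2|d|^2}\big)/|d|^2$ over all pairs of distinct trial points. Put
$$m_s=\max\{m_0,rM_s\}. \tag{3.4}$$

2. Find a pair $(z_s,p_s)\in\Gamma$ that minimizes the *characteristic*
$$R_s(z,p)=\max_{x\in X_s}\Phi_{m_s}(x;z,p), \tag{3.5}$$
and denote the minimum by $\ell_s$.

3. Make a basic trial at $z_s$. Define $v_s$ and $\sigma_s\ge0$ by
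$$v_s=\frac{g(z_s)-p_s}{m_s},\qquad \sigma_s^2=|v_s|^2+\frac4{m_s}\max\{f(z_s)-\ell_s,0\}. \tag{3.6}$$

4. Minimize $f_x(y)$ over $x\in X_s\cup\{z_s\}$ and $y\in D\cap\bar B(x,2\sigma_s)$. Make a local trial at the resulting $y$. Let $f_s^\star$ be the least value of all trials so far.

5. If $f_s^\star<\ell_s$, pass to the next iteration. Otherwise, stop if $f_s^\star-\ell_s\le\varepsilon$.

6. With $d=y-z_s$ and $H=H(z_s)/m_s$, put
$$\chi_s(y)=\sigma_s^2+2\langle v_s+Hv_s,d\rangle-|d|^2+|Hd|^2,\qquad \psi_s(y)=\chi_s(y)-\lambda_s|d|^2, \tag{3.7}$$
where $\lambda_s\ge0$ is the least number for which $\psi_s\le0$ on $X_s$. Let $\rho_s$ be the scale in $[\sigma_s,2\sigma_s)$, and choose a cube $\Pi_s\supset B(z_s,6\rho_s)$ of this scale. If
$$T_s=\{u\in\Pi_s\cap G_{\rho_s}:\psi_s(u)>0\}$$
is nonempty, present it to the procedure of $\Pi_s$. Make basic trials at the points that the procedure adds.

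An iteration that reaches rule 6 is called *full*.

REMARK 1. The minimum in rule 2 is attained, since $\Gamma$ is closed and $R_s$ is coercive in $p$. If $z_s\in X_s$, then $\ell_s\ge f(z_s)$ by (2.2), and the iteration is not full. Thus $\lambda_s$ is well defined, and $\sigma_s>0$ in a full iteration. The call in rule 6 is legitimate because $T_s$ misses $X_s$, which contains all points added earlier. By (3.3), an iteration makes at most $CN^4\ln2N$ trials.

REMARK 2. The expression in rule 1 is the least constant for which the pair satisfies (2.4). Hence $M_s\le L$, and the estimates $m_s$ are nondecreasing and bounded. If $r=1$ and $m_0\ge L$, then $m_s=m_0$ throughout.

## 4. Conditions of Convergence

Write

$$\theta_s(x)=\frac4{m_s}\big(\Phi_{m_s}(x;z_s,p_s)-\ell_s\big).$$

By rule 2, $\theta_s\le0$ on $X_s$. We omit the index $s$ when the iteration is fixed.

LEMMA 4. *Suppose that $m_s\ge L$. For every global minimizer $y^*$,*

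$$\ell_s\le f^*-\tfrac14(m_s-L)\operatorname{dist}(y^*,X_s)^2. \tag{4.1}$$

*The iteration is either full or final. If it is full, then*

$$\operatorname{dist}(z_s,X_s)>\sigma_s/5. \tag{4.2}$$

*Proof.* The pair $(y^*,g(y^*))$ belongs to $\Gamma$. So (4.1) follows from (2.7) with $q=0$, or from (2.3) if $m_s=L$. In particular $\ell_s\le f_s^\star$, and the first alternative of rule 5 does not occur.

In a full iteration, (2.6) and (3.6) give

$$\theta(x)\ge\tfrac12\sigma^2-2\sigma|d|-2|d|^2,\qquad d=x-z.$$

The right side is positive for $|d|\le\sigma/5$. $\square$

THEOREM 1. *Let $f\in\mathcal F_L$.*

*(a) If $\varepsilon>0$ and $m_{s_0}\ge L$ at some iteration, the method stops with $f_s^\star\le f^*+\varepsilon$.*

*(b) If $\varepsilon=0$ and $m_{s_0}>L$ at some iteration, every limit point of the trials is a global minimizer. Every global minimizer is a limit point, except possibly vertices of $D$ at which a trial has been made.*

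*Proof.* Suppose the run is infinite. Since $z_s\in X_{s'}$ for $s<s'$, inequality (4.2) and compactness of $D$ imply $\sigma_s\to0$. Moreover $\ell_s\le f^*\le f(z_s)$, and

$$\varepsilon<f(z_s)-\ell_s\le m_s\sigma_s^2/4.$$

This is impossible for $\varepsilon>0$. Together with $\ell_s\le f^*$, this proves (a).

For $\varepsilon=0$ it shows that $\ell_s\to f^*$ and $f(z_s)\to f^*$. The trials of rule 6 lie in $\Pi_s$, whose diameter tends to zero. The auxiliary trials approach their basic points. By (3.1), the local trial has value at most $f(z_s)+4L\sigma_s^2$. Hence the trial values tend to $f^*$, and all limit points are global minimizers.

If the run with $\varepsilon=0$ is finite, its last iteration has $\ell_s=f^*$. So $\sup_{s\ge s_0}\ell_s=f^*$ in both cases. By (4.1), each global minimizer $y^*$ is a basic point or a limit point.

Let $a_i<y_i^*<b_i$ for some $i$, and suppose that $y^*$ is not a limit point. Then all basic points other than $y^*$ stay at a distance at least $\varrho>0$ from it. For small $t>0$, the pair $(z,p)=(y^*+te_i,g(y^*))$ lies in $\Gamma$. With $m=m_{s_0}$ we have

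$$\Phi_m(y^*;z,p)=f^*-mt^2/4.$$

For all other basic points $x$, (2.7) and uniform continuity give

$$\Phi_m(x;z,p)\le f^*-(m-L)\varrho^2/8$$

when $t$ is small. Since $\Phi_m$ is nonincreasing in $m$, we obtain $\sup_{s\ge s_0}\ell_s<f^*$, a contradiction. $\square$

NUMBER OF TRIALS. For a full iteration, the quality of the prediction is measured by

$$\delta_s=\frac{\omega(z_s,6\sigma_s)}{m_s}+\frac{f_s^\star-f^*}{m_s\sigma_s^2}. \tag{4.3}$$

LEMMA 5. *Let $m_{s_0}\ge\gamma L$ with $\gamma\ge2$. Then $\delta_s\le10/\gamma$ in every full iteration $s\ge s_0$. If $f$ is of class $C^2$ near $D$ and the run with $\varepsilon=0$ is infinite, then $\delta_s\to0$ in that run.*

*Proof.* Let $x^*$ be the point of $X_s$ nearest to a fixed global minimizer $y^*$. By (4.1) and (3.6),

$$|x^*-y^*|^2\le8(f^*-\ell_s)/m_s\le2\sigma_s^2.$$

So $(x^*,y^*)$ is feasible in rule 4. If $(\hat x,\hat y)$ is the pair selected there, (3.1) gives

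$$f(\hat y)-f^*\le2\big(\omega(x^*,2\sigma_s)+\omega(\hat x,2\sigma_s)\big)\sigma_s^2\le8L\sigma_s^2. \tag{4.4}$$

This proves the first claim.

In an infinite run $\sigma_s\to0$, so the first term of (4.3) tends to zero by (3.2). If some basic point is a global minimizer, the second term eventually vanishes. Otherwise every basic point has value greater than $f^*$, whereas $f(x^*)\to f^*$ and $f(\hat x)\to f^*$. The indices of $x^*$ and $\hat x$ among the basic points must then tend to infinity, and (3.2) applies to (4.4). $\square$

Call a quadratic polynomial $\psi$ *admissible at $z\in D$ on scale $\rho$* if, for some $\sigma\in(\rho/2,\rho]$,

$$\psi(z)=\sigma^2,\qquad |\nabla\psi(z)|\le3\sigma,\qquad -82I\preceq\nabla^2\psi\preceq-\tfrac32I.$$

Taylor's formula then gives:

$$\begin{gathered}\psi\le4\rho^2\text{ everywhere},\qquad \psi>0\text{ on }\bar B(z,\rho/20),\\ \psi<0\text{ outside }B(z,6\sigma),\qquad |\nabla\psi|\le600\rho\text{ on }\bar B(z,7\rho).\end{gathered} \tag{4.5}$$

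LEMMA 6. *In a full iteration with $m_s\ge2L$, the polynomial $\psi_s$ is admissible at $z_s$ on scale $\rho_s$. Every $(m_s,\varepsilon)$-certificate contains a point $x$ with*

$$|x-z_s|\le6\sigma_s,\qquad \psi_s(x)\ge-C\delta_s\sigma_s^2. \tag{4.6}$$

*Proof.* In (3.7) we have $\|H\|\le1/2$ and $|v|\le\sigma$. Hence $|\nabla\chi(z)|\le3\sigma$ and $-2I\preceq\nabla^2\chi\preceq-\frac32I$. For $x\in X_s$ we have $\chi(x)\le\sigma^2+3\sigma|d|$ and $|d|>\sigma/5$. Thus $\lambda\le40$, which proves admissibility.

Put $\omega=\omega(z,6\sigma)$ and let $x\in D\cap\bar B(z,6\sigma)$. By (2.5),

$$\theta(x)-\chi(x)=|v+\eta/m|^2-|v+Hd|^2+4E/m.$$

Here $|\eta/m-Hd|\le\omega|d|/m$. The quantity $E$ is the error of the trapezoidal rule on the segment from $z$ to $x$. It is unchanged when the quadratic $f_z$ is subtracted from $f$, so $|E|\le\omega|d|^2/4$. Consequently

$$|\theta(x)-\chi(x)|\le C\omega\sigma^2/m. \tag{4.7}$$

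If $x\in X_s$ and $\chi(x)>0$, then $\sigma/5<|d|<6\sigma$ and $\theta(x)\le0$. So (4.7) also gives $\lambda\le C\omega/m$.

Now take the point $x$ supplied by (2.8) for the pair $(z,p)$. The iteration is full, so $\varepsilon<f_s^\star-\ell_s$. Therefore

$$\theta(x)>-\frac4m(f_s^\star-f^*)\ge-\frac4m(f(z)-\ell_s)\ge-\sigma^2.$$

On the other hand, (2.7) gives $\theta(x)\le2\sigma^2+2\sigma|d|-\frac12|d|^2$. Hence $|d|\le6\sigma$. The first inequality of the last display, (4.7) and the bound on $\lambda$ now give (4.6). $\square$

LEMMA 7. *Let $m\ge2L$ and $z\in D$. Suppose that, for some $\rho>0$ and some $i$,*

$$f(z)-f^*+\varepsilon\le m\rho^2,\qquad |g_i(z)|\le m\rho,\qquad b_i-a_i\ge80\rho.$$

*Then every $(m,\varepsilon)$-certificate contains a point $x$ with $9\rho<|x-z|\le480\rho$.*

*Proof.* Choose $w=\pm40\rho e_i$ so that $y=z+w\in D$, and put $p=g(z)-mw$. Let $x$ be given by (2.8) for the pair $(y,p)$. With $d,\eta,E$ referring to the pair $x,z$, formula (2.2) becomes

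$$\Phi_m(x;y,p)=f(z)+\langle g(z),w\rangle-\tfrac m2|w|^2+\langle\eta+md,w\rangle+\Big[E-\tfrac m4|d|^2+\tfrac1{4m}|\eta|^2\Big].$$

The bracket is nonpositive by (2.4). If $|d|\le9\rho$, the whole expression is at most

$$f^*-\varepsilon+m\rho^2(1+40-800+720)<f^*-\varepsilon,$$

contrary to the choice of $x$.

Next, $f(y)-f^*+\varepsilon\le m|w|^2$ and $|g(y)-p|\le2m|w|$. Applying (2.7) at $y$ gives

$$\tfrac18|x-y|^2\le3|w|^2+|w||x-y|.$$

Hence $|x-y|\le11|w|$, and $|x-z|\le480\rho$. $\square$

The certificate point in (4.6) may narrowly miss the set $\{\psi_s>0\}$. We replace it by a measure that meets all such sets. The proof uses random rounding, in the spirit of Maurey's empirical method (Pisier (1981)).

LEMMA 8. *Let $x\in D$, let $\rho$ be a scale, and let $\delta\ge1/N$. There is a measure $\nu$ on $G_\rho$, of total mass at most $CN^2e^{CN\delta}$, with the following property. If $\psi$ is admissible at $z$ on scale $\rho$, $|x-z|\le7\rho$ and $\psi(x)\ge-\delta\rho^2$, then $\nu\{\psi>0\}\ge1$.*

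*Proof.* If $\delta>1/272$, take a maximal $\rho/40$-separated subset of $D\cap\bar B(x,7\rho)$. It has at most $561^N$ points. Round each to a nearest point of $G_\rho$ and give it mass one. One of the rounded points is within $\rho/20$ of $z$, and (4.5) applies.

Now let $t=136\delta\le1/2$ and $\beta=\rho/(2400\sqrt N)$. For $k\in\mathbb Z^N$, let $Y$ be the projection of $x+\beta k$ onto $D$. Under the law $\mathsf P$, let the coordinates of $k$ be independent, with

$$\mathsf P(k_i=j)=\frac{1-t}{1+t}\,t^{|j|}.$$

This law does not depend on $\psi$ or $z$.

Given $\psi$ and $z$, we define a second product law $\mathsf Q$. Put $\alpha_i=|z_i-x_i|/\beta$. If $z_i=x_i$, set $k_i=0$. If $z_i>x_i$, let $k_i$ take the values $j=\lfloor t\alpha_i\rfloor$ and $j+1$, with probabilities for which $Y_i$ has mean $x_i+t(z_i-x_i)$. The case $z_i<x_i$ is symmetric.

The variance of $Y_i$ is at most $\beta t|z_i-x_i|$. So the variances sum to at most $7t\rho^2/2400$. Concavity and the bound on $\nabla^2\psi$ give

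$$\mathbb E_{\mathsf Q}\psi(Y)\ge\frac{t\rho^2}4-\delta\rho^2-\frac{41\cdot7}{2400}\,t\rho^2\ge16\delta\rho^2.$$

Since $\psi\le4\rho^2$, the event $\mathcal E=\{\psi(Y)>15\delta\rho^2\}$ has $\mathsf Q(\mathcal E)\ge\delta/4$.

To compare the two laws, put $D_i=\sum_l\mathsf Q(k_i=l)^2/\mathsf P(k_i=l)$ and note that $(1+t)/(1-t)\le e^{3t}$. We may assume $z_i\ge x_i$.

- If $j=0$ and $z_i>x_i$, then
$$\mathsf Q(k_i=1)=\frac{t(z_i-x_i)}{\min\{\beta,b_i-x_i\}}\le t\max\{1,\alpha_i\}.$$
Thus $D_i\le e^{3t}(1+t+t\alpha_i^2)$. This bound also holds when $z_i=x_i$.
- If $j\ge1$, then $j+1\le2t\alpha_i$ and $\ln(1/t)\le1/t\le\alpha_i$. Thus $D_i\le e^{3t}t^{-j-1}\le e^{3t+2t\alpha_i^2}$.

Since $\sum_i\alpha_i^2\le CN$, we have $\prod_iD_i\le e^{CN\delta}$. By the Cauchy–Schwarz inequality,

$$\mathsf P(\mathcal E)\ge\mathsf Q(\mathcal E)^2\Big/\prod_iD_i\ge e^{-CN\delta}/(16N^2).$$

On $\mathcal E$, rounding $Y$ to a nearest point of $G_\rho$ changes $\psi$ by at most $15\rho^2/N\le15\delta\rho^2$, by (4.5). So $\psi$ is positive at the rounded point. Take for $\nu$ the law of this point under $\mathsf P$, multiplied by $16N^2e^{CN\delta}$. $\square$

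A certificate point could be used on many scales, which would cost a factor $\ln(1/\varepsilon)$. We show that this does not happen on average.

Let $\varepsilon>0$ and $m_{s_1}\ge2L$. Let $\mathcal I$ be the set of full iterations $s\ge s_1$, and let $m$ be the final estimate. Fix an $(m,\varepsilon)$-certificate $X^*$ with $n=n(f,m,\varepsilon)$ points. It is also an $(m_s,\varepsilon)$-certificate for each $s\in\mathcal I$.

Order $X^*$ so that each point is farthest from its predecessors among the remaining points (Gonzalez (1985)). Let $\varrho(x)$ be this distance, with $\varrho=\infty$ for the first point. For every $t>0$, the points with $\varrho>t$ are more than $t$ apart, and each point of $X^*$ is within $t$ of one of them. Put

$$X^*_\rho=\{x\in X^*:\varrho(x)>\rho/N\}.$$

By Lemma 6 and (4.5), for each $s\in\mathcal I$ we can choose $x_s\in X^*_{\rho_s}$ with

$$|x_s-z_s|\le7\rho_s,\qquad \psi_s(x_s)\ge-C(\delta_s+1/N)\rho_s^2. \tag{4.8}$$

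LEMMA 9. *There are at most $CnN\ln2N$ distinct pairs $(x_s,\rho_s)$ with $s\in\mathcal I$.*

*Proof.* Call a scale $\rho$ exceptional if some edge of $D$ has length in $[\rho/(10\sqrt N),80\rho]$. There are at most $CN\ln2N$ such scales, and each contributes at most $n$ pairs.

On any other scale, each coordinate is either *long*, with edge greater than $80\rho$, or *short*, with edge less than $\rho/(10\sqrt N)$. We divide the remaining iterations into two groups.

(1) *Every long coordinate of $z_s$ is an endpoint of its interval.* By (4.8), it is the endpoint nearer to the corresponding coordinate of $x_s$. So $z_s$ lies in a face of $D$ determined by $x_s$ and the set of long coordinates. This face has diameter less than $\rho_s/10<\sigma_s/5$.

By (4.2), two iterations of this group cannot have both the same $x_s$ and the same set of long coordinates. The latter set takes at most $N+1$ values. The group therefore has at most $(N+1)n$ iterations.

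(2) *Some long coordinate $i$ of $z_s$ is interior to its interval.* Then the $i$-th coordinate of $p_s$ vanishes, so $|g_i(z_s)|\le m_s\rho_s$. Also

$$f(z_s)-f^*+\varepsilon\le2(f(z_s)-\ell_s)\le m_s\rho_s^2.$$

Apply Lemma 7 with $\rho=\rho_s$, and replace its point by a nearest point of $X^*_\rho$. By (4.8), this gives $x'\in X^*_\rho$ with $0<|x'-x_s|\le488\rho$.

Let $n_\rho$ be the number of points of $X^*$ with $\rho/N<\varrho\le976\rho$. Either $x_s$ is one of these points, or $\varrho(x_s)>976\rho$. In the second case $x'$ is one of them, and distinct points $x_s$ give distinct points $x'$. Hence scale $\rho$ contributes at most $2n_\rho$ pairs.

Each point of $X^*$ is counted in $n_\rho$ for at most $C\ln2N$ scales. Summation completes the proof. $\square$

THEOREM 2. *There is an absolute constant $C$ with the following property. Let $f\in\mathcal F_L$ and $\varepsilon>0$. Suppose that $m_{s_0}\ge\gamma L$ at some iteration, where $\gamma\ge2$, and let $m$ be the estimate at the final iteration.*

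*(a) The number of trials made from iteration $s_0$ onwards is at most*

$$CN^{10}e^{CN/\gamma}\,n(f,m,\varepsilon).$$

*(b) If $f$ is also of class $C^2$ in a neighbourhood of $D$, the total number of trials is at most*

$$CN^{10}\,n(f,m,\varepsilon)+n_f,$$

*where $n_f$ depends on $f$, $D$ and the fixed choices in the method, but not on $\varepsilon$.*

*Proof.* Let $s_1\ge s_0$, and suppose that $\delta_s\le\delta$ for all $s\in\mathcal I$. For each distinct pair $(x_s,\rho_s)$, take the measure of Lemma 8 with parameter $C(\delta+1/N)$. Let $\nu_\rho$ be the sum of these measures on scale $\rho$. By Lemma 9,

$$\sum_\rho\nu_\rho(G_\rho)\le CnN^3(\ln2N)\,e^{CN\delta}.$$

By (4.5), the set $\{\psi_s>0\}$ lies in $\Pi_s$. So (4.8) and Lemma 8 give $\nu_{\rho_s}(T_s)\ge1$. In particular, every iteration of $\mathcal I$ makes a call.

Apply Lemma 3 in every cube. A point belongs to at most $N+1$ cubes of a given scale, and $\log_2(4|U|)\le CN\ln2N$. Therefore

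$$|\mathcal I|\le CN^5(\ln2N)^2e^{CN\delta}n.$$

Adding the final iteration and using Remark 1, we find that at most

$$CN^9(\ln2N)^3e^{CN\delta}n\le CN^{10}e^{CN\delta}n \tag{4.9}$$

trials are made from iteration $s_1$ onwards.

For (a), take $s_1=s_0$ and $\delta=10/\gamma$, by Lemma 5.

For (b), note that every run is an initial segment of the run with $\varepsilon=0$. If that run is finite, let $n_f$ be its total number of trials. Otherwise Lemma 5 gives an index $s_1$, independent of $\varepsilon$, from which $\delta_s\le1/N$ and $m_s\ge2L$. Let $n_f$ be the number of trials preceding it, and use (4.9) with $\delta=1/N$. $\square$

REMARK 3. Suppose that some global minimizer is not a vertex of $D$. Lemma 7 applies at this minimizer for all $\rho$ between $\sqrt{\varepsilon/m}$ and a constant depending on $D$. Hence $n(f,m,\varepsilon)$ grows at least like $\ln(1/\varepsilon)$, and the term $n_f$ is asymptotically negligible.

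## 5. Comparison with Other Methods

In this section put

$$\rho=2\sqrt{\varepsilon/m},\qquad V=\operatorname{vol}D/\operatorname{vol}B(0,\rho).$$

THEOREM 3. *Let $m>0$ and $\gamma\ge1$, and let $\varepsilon>0$ be sufficiently small in terms of $D$, $m$ and $\gamma$. For every deterministic method valid on $\mathcal F_m$, there is $f\in\mathcal F_{m/\gamma}$ on which it makes at least*

$$\frac{e^{N/(256\gamma)}}{CN\ln2N}\,n(f,m,\varepsilon)$$

*trials.*

*Proof.* Run the method on the zero function. By (2.8) with $p=0$, every point of $D$ is within $\rho$ of a trial. So at least $V$ trials are made.

Let $Z$ consist of the first $\lceil V\rceil-1$ trial points. The method makes at least $V$ trials on any function that agrees with zero on $Z$. We construct such a function with a short certificate. Put

$$L=\frac m\gamma,\qquad t=\frac\rho8,\qquad \rho_1^2=\rho^2+\frac{t^2}\gamma,\qquad \rho_2=\frac{N\rho_1}{N+1},\qquad V_1=V\Big(\frac\rho{\rho_1}\Big)^N.$$

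Then $V_1\le Ve^{-N/(256\gamma)}$, and $V_1\ge1$ for small $\varepsilon$.

Let $W$ be the set of points of $D$ at distance at least $t$ from $Z$. Consider the points $z\in D$ at distance at least $2\rho$ from the boundary. Call such a point *good* if at least half of $B(z,\rho_2)$ lies in $W$, and *bad* otherwise. We cover the good points, the bad points and the boundary layer separately.

For the good points we use a random covering, as in Rogers (1957). A maximal $\rho_1/(N+1)$-separated set of good points has at most $(2N+2)^NV_1$ elements. For each of its elements $z$, a uniform point of $D$ falls in $W\cap B(z,\rho_2)$ with probability at least $1/(2eV_1)$.

After $\lceil2eV_1N\ln(2N+2)\rceil$ independent draws, the expected number of these sets that are missed is at most $V_1$. Keep the drawn points that lie in $W$, and add one point from each missed set. This yields $P\subset W$ with

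$$|P|\le CV_1N\ln2N$$

such that every good point is within $\rho_1$ of $P$.

Let $P'$ be a maximal $\rho/2$-separated set of bad points. The balls $B(z,\rho_2)$, $z\in P'$, overlap with multiplicity at most $(1+4\rho_2/\rho)^N$. At least half of each lies within distance $t$ of $Z$. Comparing volumes and using $\rho_2\ge\rho/2$, we get

$$|P'|\le2|Z|\Big(\frac t{\rho_2}+\frac{4t}\rho\Big)^N\le2V\Big(\frac34\Big)^N\le2V_1.$$

The boundary layer can be covered by balls of radius $\rho/2$ with centres in a set $P''\subset D$ of size $O(\rho^{1-N})$. For small $\varepsilon$ we have $|P''|\le V_1$.

Prescribe the value $0$ on $Z$, the value $Lt^2/4$ on $P$, and zero gradients on both sets. These data satisfy (2.4), so they are realized by some $f\in\mathcal F_L$. Clearly $f^*\le0$.

Let $X$ consist of $P$, $P'$, $P''$ and one global minimizer of $f$. Suppose that $\phi\in\mathcal F_m$ agrees with $f$ on $X$, and let $z$ minimize $\phi$ over $D$. If $z$ is good, then $\nabla\phi(z)=0$, and (2.3) gives

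$$\phi(z)\ge\frac{Lt^2}4-\frac{m\rho_1^2}4=-\varepsilon\ge f^*-\varepsilon.$$

Otherwise $z$ is within $\rho/2$ of $X$. Since $\phi-f\in\mathcal F_{2m}$ agrees with zero on $X$,

$$\phi(z)\ge f(z)-m\rho^2/4\ge f^*-\varepsilon.$$

Thus $X$ is a certificate, and $n(f,m,\varepsilon)\le CV_1N\ln2N$. $\square$

REMARK 4. With $r=1$ and $m_0=m$, our method is valid on $\mathcal F_m$ by Theorem 1(a). For $\gamma\ge2$, consider the best ratio to $n(f,m,\varepsilon)$ that a valid deterministic method can guarantee over all $f\in\mathcal F_{m/\gamma}$ and all $\varepsilon$. Theorems 2 and 3 place it between

$$\frac{e^{N/(256\gamma)}}{CN\ln2N}\qquad\text{and}\qquad CN^{10}e^{CN/\gamma}.$$

It is polynomial in $N$ exactly when $N/\gamma=O(\ln N)$. The function in Theorem 3 depends on $\varepsilon$, so there is no conflict with Theorem 2(b).

The last result explains why we left the diagonal scheme. A *diagonal certificate* is a partition of $D$ into boxes, with trials at two opposite vertices of each box, that has the following property. Every $\phi\in\mathcal F_m$ agreeing with $f$ at these two vertices is bounded below on that box by the best trial value minus $\varepsilon$. Different boxes may share trials.

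THEOREM 4. *For $f\equiv0$ and sufficiently small $\varepsilon$, every diagonal certificate has at least*

$$\frac{(\pi e/8)^{N/2}}{CN^{3/2}\ln2N}\,n(f,m,\varepsilon)$$

*distinct trial points. Here $\pi e/8>1$.*

*Proof.* Apply Lemma 2 to the two vertices of a box, with $z$ its centre and $p=0$. It shows that the diagonal has length at most $2\rho$. The box therefore has volume at most $(2\rho/\sqrt N)^N$.

A point is a vertex of at most $2^N$ boxes. By Stirling's formula, the number of trial points is at least

$$\operatorname{vol}D\,\Big(\frac{\sqrt N}{4\rho}\Big)^N\ge\frac{V(\pi e/8)^{N/2}}{C\sqrt N}.$$

The construction in Theorem 3, with $Z=\emptyset$ and $t=0$, gives $n(0,m,\varepsilon)\le CVN\ln2N$. $\square$

## 6. Conclusions

For the method presented here, the factor (1.3) in the convergence condition is replaced by $1$. Once the estimate is at least $2L$, the number of further trials is within a factor independent of $\varepsilon$ of the least possible number for the given function and the final estimate. The exponential part of this factor is $e^{\Theta(N/\gamma)}$ in the worst case. For a fixed $C^2$ function, the factor is polynomial in $N$, up to an additive term independent of $\varepsilon$.

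The result concerns the number of trials. Rules 2, 4 and 6 are assumed to be carried out exactly, and their direct implementation takes time at least exponential in $N$. We have not optimized the power $N^{10}$ or the constants. The sharp constant in the exponent, trial bounds for $1<\gamma<2$, and a randomized version of Theorem 3 are left open.
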